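\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Asymptotic Linearity in Designed Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a centralized mechanism rations goods, the value of a treatment rule depends on market-clearing cutoffs that must be estimated from discontinuous demand. \citet{munro} proves that a localized doubly-robust estimator of this value is asymptotically linear. We give a short and elementary proof under the same assumptions. One inequality compares the estimated market with a translate of the continuum market, and the theorem follows from it by a deterministic calculation. There is no preliminary consistency step, and no use of chaining, a Donsker theorem, or a limit theorem for the cutoffs. The proof gives an explicit rate for the remainder. The same calculation also recovers the efficiency bound and the $1/\sqrt n$ regret rate.
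\end{abstract}

\section{Introduction}

In a market with fixed capacity, treating some buyers changes how hard it is for the others to obtain a good. In many auctions and school choice systems, this spillover passes through a finite vector of cutoffs, such as prices or admission thresholds \citep{azevedo}. \citet{munro} uses this structure to estimate the value of a treatment rule, and in particular the Global Treatment Effect (GTE), from one observed market. The main result of that paper, its Theorem 3, states that the estimator is an average of i.i.d.\ scores up to an error of $o_p(n^{-1/2})$.\footnote{Numbered references to \citet{munro} follow the version dated December 1, 2026.}

The difficulty is that the scores are evaluated at estimated cutoffs. These depend on the whole sample, and individual demand jumps as they move. The existing proof makes three passes over the cutoffs, showing that they are consistent, then that they converge at rate $1/\sqrt n$, and then that they are asymptotically linear. It draws on eight lemmas, some shared with the analysis of regret. It also imports a tail bound for suprema of empirical processes, a Donsker theorem, and an asymptotic equicontinuity result.

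In this paper, we replace the three passes by one inequality. The regression adjustment in the score is held fixed as the cutoffs vary, so its sampling noise can be handled by Chebyshev's inequality. What does vary is a weighted difference of allocations and outcomes, whose second moment is at most proportional to the error in the cutoffs. We bound the noise in this term by a small multiple of the cutoff error, plus a term that is $o_p(n^{-1/2})$. The bound holds however large the cutoff error is, and we prove it from scratch with a single finite cover.

The rest of the argument is deterministic. Excess demand grows at least linearly away from the true cutoffs, so it absorbs the small multiple and gives the $1/\sqrt n$ rate at once. Welfare, once adjusted for the externality of demand, is stationary at the true cutoffs, so this rate is all we need to know about them. The same deterministic lemma, applied to other perturbations of the market, gives short proofs of the efficiency and continuum-market regret results of \citet{munro}.

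\subsection{Related Work}

The model, the estimator, the externality adjustment and the results reproved here are due to \citet{munro}. Our contribution is the proof, along with the explicit remainder. Fitting the regressions at a single pilot value is the idea of \citet{kallus}, and \citet{munro} notes that their general theory offers a second, less concise, route to the theorem. Our treatment of the bias and of the cross-fitted nuisances is the standard one \citep{dml}.

Absorbing an error that is small relative to the distance from the true parameter is a classical device for non-smooth estimating equations \citep{huber,pakes}, usually applied after consistency has been shown. \citet{kim} use a bound of similar shape, with a quadratic penalty, for cube-root asymptotics. Remainders of order $n^{-3/4}$, up to logarithms, go back to the grid argument of \citet{bahadur} for sample quantiles; see \citet{he} for general M-estimators.

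Our concentration lemma is an offset inequality of a kind known in learning theory \citep{lee,liang,zhivotovskiy}. Its proof adapts the symmetrization and finite-class arguments of \citet{liang}, merged into one calculation, and we claim no novelty for the inequality itself.

\section{Counterfactuals in the Continuum Market}

There are $J$ items with capacities $s^*\in[0,1]^J$. A buyer has covariates $X$, a binary treatment $W$ with propensity score $e(X)$, and potential reports $B(0)$ and $B(1)$. At cutoffs $p\in\mathcal S\subseteq\mathbb R^J$, a buyer with report $b$ and covariates $x$ receives the allocation $d(b,x,p)\in\{0,1\}^J$ and the outcome $y(b,x,p)$. Both functions are known, bounded and measurable. We stack them as
\[
r_p(b,x)=\big(d(b,x,p),\,y(b,x,p)\big)\in\mathbb R^{J+1},\qquad
\mu_w(x,p)=\E[r_p(B(w),X)\mid X=x].
\]

A policy is a measurable map $\pi$ from covariates to treatment probabilities. The class $\Pi$ of candidate policies includes $\pi_1\equiv1$ and $\pi_0\equiv0$. For any function $h$ from covariates to $[0,1]$, write $h(1|x)=h(x)$ and $h(0|x)=1-h(x)$. Excess demand $z_\pi$ and welfare $y_\pi$ are defined by
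\begin{equation}\label{eq:m}
m_\pi(p)=\big(s^*+z_\pi(p),\,y_\pi(p)\big)=\sum_{w\in\{0,1\}}\E[\pi(w|X)\,\mu_w(X,p)].
\end{equation}
The market clears at the solution $p^*_\pi$ of $z_\pi(p)=0$. The policy value is $V^*(\pi)=y_\pi(p^*_\pi)$, and $\tau^*_{\text{GTE}}=V^*(\pi_1)-V^*(\pi_0)$. The next two conditions restate Assumptions 2 and 3 of \citet{munro}.

\begin{assumption}\label{as:id}\textbf{Identification.}
The potential reports do not depend on the policy, $\{B(0),B(1)\}\indep W\mid X$, and $0<e(x)<1$ for every $x$.
\end{assumption}

\begin{assumption}\label{as:market}\textbf{Regularity of the Market.}
The set $\mathcal S$ is compact. For positive constants $c_1,\dots,c_4,c'$ and every $\pi\in\Pi$:
\begin{enumerate}
\item[(i)] $z_\pi$ has exactly one zero $p^*_\pi$ in $\mathcal S$, the ball of radius $c_1$ around it lies in $\mathcal S$, and $2\|z_\pi(p)\|\ge c_2$ whenever $\|p-p^*_\pi\|\ge c_3/(2Jc')$.
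\item[(ii)] The singular values of $\nabla z_\pi(p^*_\pi)$ lie in $[c_3,c_4]$.
\item[(iii)] Each $\mu_w(x,\cdot)$ has continuous first and second derivatives, bounded by $c'$.
\end{enumerate}
\end{assumption}

The row vector $\nu^*_\pi=\nabla y_\pi(p^*_\pi)^\top[\nabla z_\pi(p^*_\pi)]^{-1}$ prices the externality from a unit of demand. For us, its important property is that $y_\pi-\nu^*_\pi z_\pi$ has zero gradient at $p^*_\pi$.

\begin{example}\textbf{Uniform-Price Auction.}
Take $J=1$, $d(b,x,p)=\mathbf 1(b\ge p)$ and surplus $y(b,x,p)=(b-p)_+$. If bids under $\pi$ have density $\phi_\pi$, then $\nu^*_\pi=s^*/\phi_\pi(p^*_\pi)$. A small price increase lowers surplus at rate $s^*$ and demand at rate $\phi_\pi(p^*_\pi)$, and the two effects cancel in $y_\pi-\nu^*_\pi z_\pi$.
\end{example}

\section{Estimation from a Single Market}

\subsection{Estimating the Value of a Policy}

The data are $n$ i.i.d.\ copies of $(B,W,X)\sim F_{\text{obs}}$, where $B=B(W)$, and $\E_n$ denotes the sample average. For nuisance functions $\eta=(h,g_0,g_1)$, the doubly-robust score is
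\begin{equation}\label{eq:score}
\Gamma_\pi(p;\eta)=\sum_{w\in\{0,1\}}\pi(w|X)\Big\{g_w(X)+\frac{\mathbf 1(W=w)}{h(w|X)}\big(r_p(B,X)-g_w(X)\big)\Big\}.
\end{equation}
We write $\Gamma^d_\pi$ for its first $J$ coordinates, $\Gamma^y_\pi$ for its last, and $\Gamma^q_\pi=\Gamma^y_\pi-\nu^*_\pi(\Gamma^d_\pi-s^*)$ for the externality-adjusted score. The true nuisances are $\eta^*_\pi=(e,\mu_0(\cdot,p^*_\pi),\mu_1(\cdot,p^*_\pi))$.

The estimator of \citet{munro} splits the sample evenly into five folds and has three steps.
\begin{enumerate}
\item[(i)] For each fold, two of the other folds supply a pilot estimate $\tilde P_\pi\in\mathcal S$ of $p^*_\pi$.
\item[(ii)] The remaining two supply $\hat\eta_\pi=(\hat e,\hat\mu_0(\cdot,\tilde P_\pi),\hat\mu_1(\cdot,\tilde P_\pi))$. Each observation is scored with the nuisances trained outside its own fold.
\item[(iii)] A re-weighted run of the mechanism returns $\hat P_\pi\in\mathcal S$, a measurable function of the data that approximately solves $\E_n\Gamma^d_\pi(p;\hat\eta_\pi)=s^*$.
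\end{enumerate}
The estimates are $\hat V_n(\pi)=\E_n\Gamma^y_\pi(\hat P_\pi;\hat\eta_\pi)$ and $\hat\tau_{\text{GTE}}=\hat V_n(\pi_1)-\hat V_n(\pi_0)$.

We say that a class of functions has \emph{polynomial covers} if there are constants $A,\alpha$ such that, for every finitely supported probability measure $Q$ and every $0<\epsilon<1$, the class can be covered by at most $A\epsilon^{-\alpha}$ balls of radius $\epsilon$ in $L_2(Q)$. The operator $\E_T$ integrates over a new observation with all estimated quantities held fixed, and $\|f\|_T=(\E_T\|f\|^2)^{1/2}$. The following are Assumptions 4 and 5 of \citet{munro}, with the probability $1-e^{-cn}$ required there relaxed to $1-o(1)$.

\begin{assumption}\label{as:outcomes}\textbf{Allocations and Outcomes.}
For each coordinate $j$, the class $\{r_{p,j}:p\in\mathcal S\}$ has polynomial covers. For some $L$ and all $w,p,p'$,
\[
\E\big[(r_{p,j}(B(w),X)-r_{p',j}(B(w),X))^2\big]\le L\|p-p'\|.
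\]
\end{assumption}

\begin{assumption}\label{as:nuisance}\textbf{Nuisance Rates.}
For constants $\kappa>0$ and $M$, almost surely $\kappa<\hat e(X)<1-\kappa$ and $\hat\mu_w$ is bounded by $M$. With probability $1-o(1)$, for every fold, $w$ and $\pi\in\Pi$,
\begin{align*}
\|\hat\mu_w(\cdot,\tilde P_\pi)-\mu_w(\cdot,\tilde P_\pi)\|_T&\le\rho_\mu, & \|\hat e-e\|_T&\le\rho_e,\\
\|\tilde P_\pi-p^*_\pi\|&\le\rho_\theta, & \|\E_n\Gamma^d_\pi(\hat P_\pi;\hat\eta_\pi)-s^*\|&\le\rho_g .
\end{align*}
The bounds are deterministic sequences in $n$ with $\rho:=\rho_e+\rho_\mu+\rho_\theta=o(1)$ and $\rho_e(\rho_\mu+\rho_\theta)+\rho_g=o(n^{-1/2})$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:id}--\ref{as:nuisance}, every $\pi\in\Pi$ satisfies
\[
\hat V_n(\pi)=\E_n\Gamma^q_\pi(p^*_\pi;\eta^*_\pi)+O_p(R_n),
\]
where
\[
R_n=n^{-3/4}\sqrt{\log n}+n^{-1/2}\rho+\rho_e(\rho_\mu+\rho_\theta)+\rho_g=o(n^{-1/2}).
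\]
\end{theorem}

This is Theorem 3 of \citet{munro} with an explicit remainder. The complete proof consists of Appendices \ref{app:main} and \ref{app:conc}. Let $\xi_n=\E_n\Gamma_\pi(p^*_\pi;\eta^*_\pi)-m_\pi(p^*_\pi)$ be the sampling error of the oracle score. The proof establishes that, for a deterministic sequence $\epsilon_n\to0$,
\begin{equation}\label{eq:key}
\big\|\big(s^*,\hat V_n(\pi)\big)-m_\pi(\hat P_\pi)-\xi_n\big\|\le\epsilon_n\|\hat P_\pi-p^*_\pi\|+O_p(R_n).
\end{equation}
In words, the estimator behaves like the equilibrium of a continuum market whose demand and welfare curves have been shifted by $\xi_n$. The theorem is then a comparative statics calculation for that shift. Shifting the market along a parametric submodel instead gives the efficiency bound, and so Corollary 4 of \citet{munro}.

\begin{corollary}\label{cor:gte}
Under Assumptions \ref{as:id}--\ref{as:nuisance}, $\sqrt n(\hat\tau_{\text{GTE}}-\tau^*_{\text{GTE}})\to_D N(0,\E[\psi^2])$, where
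\[
\psi=\Gamma^q_{\pi_1}(p^*_{\pi_1};\eta^*_{\pi_1})-\Gamma^q_{\pi_0}(p^*_{\pi_0};\eta^*_{\pi_0})-\tau^*_{\text{GTE}}.
\]
The variance $\E[\psi^2]$ equals the semi-parametric efficiency bound.
\end{corollary}

\subsection{Learning a Policy from a VC Class}

Now let $\hat\pi$ maximize $\hat V_n$ over $\Pi$. The pilot cutoffs change with the policy, so \citet[Assumption 6]{munro} restricts how the fitted regressions depend on them.

\begin{assumption}\label{as:fitted}
With probability $1-o(1)$, each coordinate of $\{\hat\mu_w(\cdot,p):p\in\mathcal S\}$ has polynomial covers, with non-random constants.
\end{assumption}

For uniform statements we adopt two conventions from the proofs in that paper. Suprema are treated as measurable, and the bound in Assumption \ref{as:market}(iii) is read as giving $\|\nabla z_\pi(p)-\nabla z_\pi(p^*_\pi)\|\le Jc'\|p-p^*_\pi\|$ along segments from $p^*_\pi$ to points of $\mathcal S$. Theorem \ref{thm:main} and Corollary \ref{cor:gte} need neither convention.

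\begin{theorem}\label{thm:regret}
If Assumptions \ref{as:id}--\ref{as:fitted} hold and $\Pi$ is a VC class, then
\[
\sup_{\pi\in\Pi}\|\hat P_\pi-p^*_\pi\|=O_p(n^{-1/2}),\qquad
\sup_{\pi\in\Pi}V^*(\pi)-V^*(\hat\pi)=O_p(n^{-1/2}).
\]
\end{theorem}

These are Proposition 5 and Theorem 6 of \citet{munro}. Their proof is the only place where we quote a maximal inequality, which serves to avoid a logarithmic factor in the rate.

\section{Discussion}

The proof is short because the assumptions leave room to spare. Using one finite cover in place of chaining costs a factor of $\sqrt{\log n}$. That would be too much for the nuisance error, which may vanish arbitrarily slowly. Localization lets us pay it only on the part of the score that moves with the cutoffs, where it multiplies $n^{-3/4}$ and is harmless. We have not revisited the results of \citet{munro} on identification, unrestricted optimal rules, or finite markets. As in that paper, $J$ is fixed, and tracking the constants in \eqref{eq:key} as $J$ grows would be a natural next step.

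\appendix

\section{Proof of the Main Result}\label{app:main}

\subsection{Notation}

Fix $\pi$ and drop it from the notation. Let $\ell$ be the row vector $(-\nu^*,1)$, so that $\E_n\Gamma^q(p^*;\eta^*)=V^*+\ell\xi_n$. The letter $C$ denotes constants that do not depend on $n$, $p$, $x$ or the data. There is a $c_0>0$ such that, for all $p\in\mathcal S$ and with $u=\|p-p^*\|$,
\begin{equation}\label{eq:market}
\|\mu_w(x,p)-\mu_w(x,p^*)\|\le Cu,\qquad
|y(p)-V^*-\nu^*z(p)|\le Cu^2,\qquad
\|z(p)\|\ge c_0u .
\end{equation}
The first two bounds hold by Taylor's theorem when $u<c_1$, and by boundedness when $u\ge c_1$. The third holds near $p^*$ because $\nabla z(p^*)$ is invertible. It holds elsewhere because $z$ is continuous and has no other zero in the compact set $\mathcal S$.

We also have $\kappa\le e(X)\le1-\kappa$ almost surely, since the distance from $e(X)$ to this interval has $L_2$ norm at most $\rho_e\to0$. By modifying $\hat e$ on a null set, we may take its bounds to hold everywhere.

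\subsection{Proof of Theorem \ref{thm:main}}

Fix a fold $I$, and let $\E_I$ be the average over it. Condition on the data outside $I$, and suppose that the first three rate bounds in Assumption \ref{as:nuisance} hold for this fold. This event is determined by the conditioning data and has probability $1-o(1)$. The constants below are non-random, so our conditional $O_p$ bounds also hold unconditionally.

Only $r_p$ depends on $p$ in \eqref{eq:score}. Hence $\Gamma(p;\hat\eta)=\Gamma(p^*;\eta^*)+D+f_p$, where
\[
D=\Gamma(p^*;\hat\eta)-\Gamma(p^*;\eta^*),\qquad
f_p=\frac{\pi(W|X)}{\hat e(W|X)}\,(r_p-r_{p^*})(B,X).
\]
It follows that, for every $p\in\mathcal S$,
\begin{equation}\label{eq:decomp}
\begin{split}
&\E_I\Gamma(p;\hat\eta)-m(p)-(\E_I-\E_T)\Gamma(p^*;\eta^*)\\
&\qquad=\big\{\E_T\Gamma(p;\hat\eta)-m(p)\big\}+(\E_I-\E_T)D+(\E_I-\E_T)f_p .
\end{split}
\end{equation}
We bound the three terms on the right. Write $\hat g_w=\hat\mu_w(\cdot,\tilde P)$. By \eqref{eq:market} and the triangle inequality, $\|\hat g_w-\mu_w(\cdot,p)\|_T\le C(\rho_\mu+\rho_\theta+\|p-p^*\|)$.

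\paragraph{Bias.} Conditioning on $X$ in \eqref{eq:score} and using Assumption \ref{as:id},
\begin{equation}\label{eq:product}
\E_T\Gamma(p;\hat\eta)-m(p)=\sum_w\E_T\Big[\pi(w|X)\Big(1-\frac{e(w|X)}{\hat e(w|X)}\Big)\big(\hat g_w(X)-\mu_w(X,p)\big)\Big].
\end{equation}
By Cauchy--Schwarz, for every $p\in\mathcal S$,
\begin{equation}\label{eq:bias}
\|\E_T\Gamma(p;\hat\eta)-m(p)\|\le C\rho_e\big(\rho_\mu+\rho_\theta+\|p-p^*\|\big).
\end{equation}

\paragraph{Noise from the nuisances.} Since $r_{p^*}$ and $\mu_w$ are bounded and both propensity scores lie in $[\kappa,1-\kappa]$,
\[
\|D\|\le C|\hat e(X)-e(X)|+C\sum_w\|\hat g_w(X)-\mu_w(X,p^*)\|.
\]
So $\|D\|_T\le C\rho$. Under our conditioning $D$ is a fixed function, and Chebyshev's inequality gives $(\E_I-\E_T)D=O_p(n^{-1/2}\rho)$.

\paragraph{Noise from the cutoffs.} The function $f_p$ is obtained from $r_p$ by subtracting a fixed function and multiplying by a fixed weight in $[0,1/\kappa]$. By Assumption \ref{as:outcomes}, each coordinate of $\{f_p:p\in\mathcal S\}$ therefore has polynomial covers, and
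\[
\E_T\|f_p\|^2\le\kappa^{-2}\sum_w\E\|(r_p-r_{p^*})(B(w),X)\|^2\le C\|p-p^*\|.
\]
Rescale each coordinate by a constant so that it lies in $[-1,1]$, and apply Lemma \ref{lem:offset} with $\lambda=n^{-1/4}\sqrt{\log n}$. By Markov's inequality,
\[
\|(\E_I-\E_T)f_{\hat P}\|\le C\lambda\|\hat P-p^*\|+O_p\Big(\frac{\log n}{\lambda n}\Big)
=C\lambda\|\hat P-p^*\|+O_p\big(n^{-3/4}\sqrt{\log n}\big).
\]

\paragraph{Conclusion.} Set $p=\hat P$ in \eqref{eq:decomp} and average over the folds with weights $|I|/n$. With probability $1-o(1)$, the vector $\E_n\Gamma(\hat P;\hat\eta)$ is within $\rho_g$ of $(s^*,\hat V_n)$. This proves \eqref{eq:key} with $\epsilon_n=C(\lambda+\rho_e)$. The oracle score is bounded and has mean $m(p^*)$, so $\xi_n=O_p(n^{-1/2})$. Lemma \ref{lem:market} below now gives $\|\hat P-p^*\|=O_p(n^{-1/2})$ and
\[
\hat V_n-V^*-\ell\xi_n=O_p\big(n^{-1}+\epsilon_nn^{-1/2}+R_n\big)=O_p(R_n),
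\]
which is the theorem. \qed

\begin{lemma}\label{lem:market}\textbf{Clearing a Shifted Market.}
Let $p\in\mathcal S$ and $u=\|p-p^*\|$. Suppose that $v\in\mathbb R$, $\xi\in\mathbb R^{J+1}$, $0\le\epsilon\le c_0/2$ and $\delta\ge0$ satisfy
$\|(s^*,v)-m(p)-\xi\|\le\epsilon u+\delta$. Then
\[
u\le\frac{2}{c_0}(\|\xi\|+\delta),\qquad |v-V^*-\ell\xi|\le C(u^2+\epsilon u+\delta).
\]
\end{lemma}

\begin{proof}
Let $\Delta=(s^*,v)-m(p)-\xi=(-z(p),\,v-y(p))-\xi$. Its first $J$ coordinates and \eqref{eq:market} give $c_0u\le\|z(p)\|\le\|\xi\|+\epsilon u+\delta$, which implies the first claim. The second follows from \eqref{eq:market} and the identity
\[
v-V^*-\ell\xi=\ell\Delta+\big\{y(p)-V^*-\nu^*z(p)\big\}.\qedhere
\]
\end{proof}

\section{Additional Proofs}

\subsection{Proof of Corollary \ref{cor:gte}}

Normality follows from Theorem \ref{thm:main}, applied to $\pi_1$ and $\pi_0$, and the central limit theorem. As in \citet{munro}, the efficiency bound is taken in the non-parametric model, whose tangent space consists of all mean-zero square-integrable functions of $(B,W,X)$. This space contains $\psi$, and bounded functions are dense in it. It thus suffices to show that the GTE has derivative $\E[a\psi]$ at $t=0$ along $dF_t=(1+ta)\,dF_{\text{obs}}$, for each bounded $a$ with mean zero.

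Fix $\pi$. The propensity score $e_t$ and the regressions of $r_p$ on $(W,X)$ under $F_t$ differ from their values at $t=0$ by $O(t)$, uniformly. Let $m_t=(s^*+z_t,y_t)$ be \eqref{eq:m} computed under $F_t$. Identity \eqref{eq:product}, applied under $F_t$ with $\eta^*$ in place of $\hat\eta$, gives
\[
m_t(p^*)=\E_{F_t}\Gamma(p^*;\eta^*)+O(t^2)=m(p^*)+\xi+O(t^2),\qquad \xi=t\,\E[a\Gamma(p^*;\eta^*)].
\]
In addition,
\[
m_t(p)-m_t(p^*)=\E\Big[(1+ta)\frac{\pi(W|X)}{e_t(W|X)}(r_p-r_{p^*})(B,X)\Big],
\]
and the weight in this expectation is within $O(t)$ of its value at $t=0$. With $u=\|p-p^*\|$, Assumption \ref{as:outcomes} therefore yields
\[
\|m_t(p)-m(p)-\xi\|\le C\big(|t|\sqrt u+t^2\big)\le C|t|^{1/2}u+C|t|^{3/2}.
\]

For small $t$, the continuous map $p\mapsto p-[\nabla z(p^*)]^{-1}z_t(p)$ sends a small closed ball around $p^*$ into itself, so $z_t$ has a zero by Brouwer's theorem. At any zero $p_t$, Lemma \ref{lem:market} with $v=y_t(p_t)$ gives
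\[
y_t(p_t)=V^*+\ell\xi+O(|t|^{3/2})=V^*+t\,\E[a\Gamma^q(p^*;\eta^*)]+O(|t|^{3/2}).
\]
Subtracting this expansion for $\pi_0$ from the one for $\pi_1$ gives the derivative $\E[a\psi]$. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

The constants in \eqref{eq:market} can be chosen independently of $\pi$. For the first two bounds, this holds because $\nu^*_\pi$ is uniformly bounded. For the third, $\|z_\pi(p)\|\ge c_3u-Jc'u^2/2\ge c_3u/2$ when $u\le c_3/(2Jc')$, and otherwise $\|z_\pi(p)\|\ge c_2u/(2\operatorname{diam}\mathcal S)$. The constants in \eqref{eq:bias} and Lemma \ref{lem:market} are then uniform as well.

We use two facts from \citet[Theorems 2.6.7 and 2.14.1]{vdvw}. First, a uniformly bounded VC class has polynomial covers. Second, a uniformly bounded measurable class with polynomial covers satisfies $\E\sup_f|(\E_n-\E)f|\le Cn^{-1/2}$, where $C$ depends only on the bound and the covering constants.

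Condition on the data outside a fold $I$. Each coordinate of the score
\[
\Gamma_\pi\big(p;(\hat e,\hat\mu_0(\cdot,p'),\hat\mu_1(\cdot,p'))\big),\qquad \pi\in\Pi,\quad p,p'\in\mathcal S,
\]
is formed by a fixed number of sums and products from uniformly bounded classes which, with probability $1-o(1)$, have polynomial covers. Combining their covers shows that these scores have polynomial covers too. Hence $\sup_{\pi,p}\|(\E_I-\E_T)\Gamma_\pi(p;\hat\eta_\pi)\|=O_p(n^{-1/2})$. Adding \eqref{eq:bias} and averaging over folds, we obtain
\[
\big\|\big(s^*,\hat V_n(\pi)\big)-m_\pi(\hat P_\pi)\big\|\le C\rho_e\|\hat P_\pi-p^*_\pi\|+O_p(n^{-1/2}),
\]
uniformly in $\pi$. Lemma \ref{lem:market} with $\xi=0$ shows that $\sup_\pi\|\hat P_\pi-p^*_\pi\|$ and $\sup_\pi|\hat V_n(\pi)-V^*(\pi)|$ are both $O_p(n^{-1/2})$. Since $\hat\pi$ maximizes $\hat V_n$, its regret is at most twice the second supremum. \qed

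\section{A Concentration Result}\label{app:conc}

\begin{lemma}\label{lem:offset}\textbf{Offset Inequality.}
Let $O_1,\dots,O_k$ be i.i.d., with sample average $\E_k$, and let $(p,o)\mapsto f_p(o)\in[-1,1]$ be measurable. Suppose that, for every finitely supported probability measure $Q$, the class $\{f_p:p\in\mathcal S\}$ can be covered by $N$ balls of radius $1/k$ in $L_2(Q)$. Then, for any $0<\lambda\le1$ and any measurable function $\hat p\in\mathcal S$ of the sample,
\[
\E\Big[\big(|(\E_k-\E_T)f_{\hat p}|-\lambda\E_Tf_{\hat p}^2\big)_+\Big]\le\frac{8\log(2N+1)}{\lambda k}+\frac6k .
\]
\end{lemma}

\begin{proof}
Draw an independent copy $O'_1,\dots,O'_k$ of the sample, and set
\[
H(f)=\frac1k\sum_{i=1}^k\big\{f(O_i)-f(O'_i)-\lambda f(O'_i)^2\big\}.
\]
Averaging $H(f)$ over the copy gives $(\E_k-\E_T)f-\lambda\E_Tf^2$. By Jensen's inequality, the left side of the lemma is at most $\E\max\{0,H(f_{\hat p}),H(-f_{\hat p})\}$. This expectation is unchanged if each pair $(O_i,O'_i)$ is swapped independently with probability $1/2$. It therefore suffices to fix the $2k$ points and bound $\E_\sigma\sup_{f\in\mathcal G}H(f)$, where $\E_\sigma$ is the finite average over swaps and $\mathcal G=\{0\}\cup\{\pm f_p:p\in\mathcal S\}$.

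Let $Q$ be the empirical measure of the $2k$ points, which swaps do not change. Cover $\mathcal G$ at radius $1/k$ in $L_2(Q)$ using at most $2N+1$ centers, truncated to $[-1,1]$. Replacing $f$ by its center $g$ changes $H$ by at most $6\int|f-g|\,dQ\le6/k$.

If $g$ takes the values $a$ and $b$ on the $i$th pair, then the $i$th summand of $H(g)$ equals
\[
-\frac\lambda2(a^2+b^2)\pm\beta,\qquad \beta=(a-b)\Big(1+\frac\lambda2(a+b)\Big),
\]
where the sign is set by the swap. We have $\beta^2\le8(a^2+b^2)$ and $\cosh x\le\exp(x^2/2)$. So the moment generating function of this summand at $t=\lambda/8$ is at most $\exp\{(4t^2-t\lambda/2)(a^2+b^2)\}=1$. Since the swaps are independent, $\E_\sigma\exp\{tkH(g)\}\le1$. By Jensen's inequality,
\[
\E_\sigma\max_gH(g)\le\frac1{tk}\log\sum_g\E_\sigma\exp\{tkH(g)\}\le\frac{8\log(2N+1)}{\lambda k}.\qedhere
\]
\end{proof}

\end{document}
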